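\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Viable Yields in Food Webs:\\ Worst-Case Limits of Rotations and Finite Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ecosystem viable yields are catches that can be secured every year while all stocks stay above safety levels. De Lara, Oca\~na, Oliveros-Ramos and Tam computed them under a growth condition at the safety levels. In that case, a one-year test decides viability and a single equilibrium achieves it. We determine how much of this survives without the condition, for deterministic discrete-time models of $N\geq2$ separately harvested species with bounded biomasses. A harvest rotation of period at most $T$ always comes within $O(T^{-1/(N-1)})$ of any viable yields, and yields that can be kept up for $T$ years are within $O(T^{-1/N})$ of viable ones. Our main result is that neither exponent can be improved on any connected food web in which some species is both predator and prey. The examples depend on $T$. Their trophic responses are monotone and may be arbitrarily weak. By contrast, viable yields never exceed equilibrium yields in monotone webs without such a species, nor for two species with arbitrary continuous interactions and no overcompensation.
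\end{abstract}

\section{Introduction}

Fisheries reference points, first among them the maximum sustainable yield, are computed at equilibrium. Viability theory \citep{Aubin} asks for less: stocks and catches may fluctuate, as long as they never fall below given minimal levels. On this basis, \citet{EVY}, following \citet{Ocana}, introduced the \emph{ecosystem viable yields} (EVY) of a multispecies model with one harvesting effort per species.

Their explicit formulas rest on a growth condition: when all stocks stand at their minimal levels, they must be able to bear the required catches. Two simplifications follow. On the one hand, yields that can be taken for \emph{one year} can be taken forever. On the other hand, they can be taken by steering the ecosystem to \emph{one equilibrium}. The condition is restrictive, since it caps the yields at the production of the most depleted acceptable ecosystem.

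Our question is how far these two conclusions extend when the condition is dropped. It is natural to replace the year by a horizon of $T$ years, and the equilibrium by a rotation of period $T$. How large must $T$ be if a loss of $\varepsilon$ on each yield is tolerated? A counting argument shows that, for $N$ species with bounded biomasses, a period of order $\varepsilon^{-(N-1)}$ and a horizon of order $\varepsilon^{-N}$ suffice. That argument ignores ecology. One could hope for much better in a food chain, where each species responds monotonically to at most two neighbours.

We prove that this hope fails. On \emph{every} connected food web with at least one intermediate species (one that has both a prey and a predator), both orders are attained by models with monotone and arbitrarily weak interactions. These are worst-case bounds, in which the model depends on $\varepsilon$. Without an intermediate species, period one and a horizon of order $1/\varepsilon$ suffice to find the yields that are viable from some state. Thus, a single intermediate species makes every species of the web count in the exponent. We also show that, for two species without overcompensation, no continuous interaction, monotone or not, lets viable yields exceed equilibrium yields.

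Several works have extended the viability approach to yields. \citet{Monotone} bound viability kernels for dynamics that increase with the whole state, which excludes predation. \citet{Regnier} add uncertainty to the ecosystem model, and \citet{Gajardo} characterize the Pareto front of the thresholds that are sustainable over a finite horizon. Convergence of finite-horizon approximations goes back to \citet{SaintPierre}. In tritrophic chains, \citet{Gragnani} relate mean yields to complex dynamics by simulation. The closest quantitative question comes from ergodic optimization: answering \citet{YuanHunt}, \citet{BressaudQuas} show that periodic orbits of a shift approximate optimal averages faster than any power of the period. We know of no earlier matching bounds for guaranteed yields in food webs.

Our construction follows the spirit of \citet{Smale}, who embedded arbitrary dynamics in a level set of the total biomass of a competitive system. In his systems, every species interacts with every other. Here the links are imposed and may form a mere tree, which is the main difficulty.

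Section~\ref{sec:main} presents the model and the results. Section~\ref{sec:num} illustrates them on a three-level chain and on the hake--anchovy couple, and Section~\ref{sec:conc} discusses their limits. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Viable yields without the growth condition}
\label{sec:main}

We first recall the framework and give bounds valid for all models. We then show that food webs attain them, and end with the cases where equilibria suffice. Inequalities between vectors are componentwise, $\un=(1,\dots,1)$, and ``increasing'' and ``decreasing'' are meant in the weak sense.

\subsection{A brief recall on ecosystem viable yields}

The biomasses $x(t)=(x_1(t),\dots,x_N(t))$ of $N\geq2$ species follow
\begin{equation}
x_i(t+1)=F_i\big(x(t)\big)-v_i(t)\,x_i(t),
\label{eq:model}
\end{equation}
where $v_i(t)$ is the effort on species $i$ and $v_i(t)x_i(t)$ is its catch. The growth factors $F_i(x)/x_i-v_i$ are ``nice'' in the sense of \citet{EVY}, whose Lotka--Volterra application has this form.

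Each biomass must stay above a minimal level, and we suppose that it stays below a ceiling. After an affine change of scale for each species, the acceptable states form the cube $\XX=[1,2]^N$, and the minimal levels are $B^\flat=\un$.\footnote{The ceiling is not responsible for our negative results. Extend $F$ beyond $\XX$ by $F(x)=F(\min\{x,2\un\})$. Any trajectory above the minimal levels can then be truncated at the ceiling without lowering any catch.}

\begin{definition}
Let $C\in\RR^N$ be a vector of minimal catch levels. A \emph{$C$-path} is a sequence in $\XX$ such that
\[
x(t+1)\leq F\big(x(t)\big)-C .
\]
It has \emph{length} $T$ if it consists of $x(0),\dots,x(T)$. The yields $C$ are \emph{viable} from $x_0$ if an infinite $C$-path starts at $x_0$, and these states $x_0$ form the \emph{viability kernel}. A \emph{$C$-rotation} is a periodic $C$-path. A \emph{$C$-equilibrium} is a $C$-rotation of period one.
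\end{definition}

For $C\geq0$, the $C$-paths are exactly the trajectories of~\eqref{eq:model} in $\XX$ whose catches are at least $C$ every year. Negative components are allowed only to simplify statements.

The growth condition of \citet{EVY} reads $B^\flat\leq F(B^\flat)-C$. When it holds, any state that starts a $C$-path of length one can be sent to $B^\flat$ and kept there. This gives the EVY formula $\min\{F(B^\flat),F(x_0)\}-B^\flat$.

\subsection{Rotations and finite horizons}

Without the growth condition, the single target $B^\flat$ can be replaced by finitely many targets, at a small cost.

\begin{proposition}
\label{pr:upper}
Let $F:\XX\to\RR^N$ be any map, and let $m\geq1$ be an integer.
\begin{enumerate}
\item[(i)] If $C$ is viable from $x_0$, there is a $(C-\frac1m\un)$-path from $x_0$ that ends in a rotation of period at most $m^{N-1}$.
\item[(ii)] If a $C$-path of length $m^N$ starts at $x_0$, then $C-\frac1m\un$ is viable from $x_0$.
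\end{enumerate}
\end{proposition}

The proof, in \S\ref{ss:count}, is a counting argument.

\subsection{Food webs with an intermediate species}

\begin{definition}
A \emph{food web} is a directed graph on $\{1,\dots,N\}$, without loops or pairs of opposite links. The link $i\to j$ means that $j$ eats $i$. The web is \emph{connected} if its underlying undirected graph is. A species is \emph{intermediate} if it has both a prey and a predator.

A continuous model $F:\XX\to\RR^N$ \emph{fits} the web if each $F_i$ is increasing in $x_i$ and in the biomasses of the prey of $i$, decreasing in those of its predators, and independent of all other biomasses.
\end{definition}

That $F_i$ increases with $x_i$ means that there is no overcompensation. In particular, no stock oscillates by itself. The following theorem is our main result.

\begin{theorem}
\label{th:main}
Consider a connected food web on $N$ species, at least one of which is intermediate, and let $0<L\leq1$. There is a constant $\kappa>0$, depending only on the web and on $L$, with the following property. For every integer $T\geq1$, there are two polynomial models $F$ that fit the web, whose surplus production $x\mapsto F(x)-x$ is $L$-Lipschitz on $\XX$ for the maximum norm, and such that:
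\begin{enumerate}
\item[(i)] in the first, the yields $\kappa\,T^{-1/(N-1)}\un$ are viable from some state, but there is no rotation of period at most $T$, even for $C=0$;
\item[(ii)] in the second, there is a path of length $T$ with yields $\kappa\,T^{-1/N}\un$, but the viability kernel is empty, even for $C=0$.
\end{enumerate}
The degrees of the polynomials depend on $T$.
\end{theorem}

Hence both exponents of Proposition~\ref{pr:upper} are optimal on each such web, and in particular on the food chain with $N\geq3$ levels. In the first model, every species can be fished every year forever. Yet every equilibrium and every short rotation violates a minimal biomass level, whatever its nonnegative catches. In the second model, a $T$-year test accepts positive yields for an ecosystem that no harvesting policy can preserve.

Let us outline the proof. A predation flux increases with both the prey and the predator, so that it seems to act in one direction only. However, around an intermediate species, a suitable succession of fluxes brings all biomasses back to their initial values. Each of these fluxes can therefore be undone by the others, and this reversibility spreads from link to link through the whole web. We use it to make small deviations of $N-1$ biomasses behave as the digits of a counter in base $n+1$, paced by a predator--prey oscillation. Leaving the counter wastes biomass, so that every rotation must run through all its $(n+1)^{N-1}$ values. In the second model, each turn of the counter also drains the remaining species, which gives one more factor $n$.

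\subsection{Viable yields and equilibrium yields}

The next proposition shows that the intermediate species is needed in Theorem~\ref{th:main}. It also shows that, for two species, giving up the monotonicity of the interactions does not help.

\begin{proposition}
\label{pr:equil}
Let $F$ be continuous, and assume one of the following:
\begin{enumerate}
\item[(a)] $F$ fits a food web without intermediate species;
\item[(b)] $N=2$ and each $F_i$ is increasing in $x_i$.
\end{enumerate}
If $C$ is viable from some state, then there is a $C$-equilibrium. In case (a), a $C$-path of length $2Nm$ already implies the existence of a $(C-\frac1m\un)$-equilibrium.
\end{proposition}

We do not claim that the equilibrium can be reached from the given state. Case (a) is an elementary comparison of extreme biomasses, included to complete the picture. Case (b) is a planar statement of Poincar\'e--Bendixson type, although time is discrete and $F$ need not be invertible.

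For the models that fit a given connected web, we thus obtain the following worst-case requirements. They refer to finding, within $\varepsilon$, the yields that are viable from some state.

\begin{center}
\begin{tabular}{l|c|c}
 & period of the rotation & horizon of the test\\ \hline
no intermediate species & $1$ & $O(\varepsilon^{-1})$\\
at least one intermediate species & $\Theta(\varepsilon^{-(N-1)})$ & $\Theta(\varepsilon^{-N})$
\end{tabular}
\end{center}

\section{Numerical illustrations}
\label{sec:num}

In this section, biomasses are not rescaled to $[1,2]$.

\subsection{A three-level chain with viable yields and no equilibrium}

The models of Theorem~\ref{th:main} are intricate, but equilibria already fail with familiar responses. Take minimal levels equal to $1$ and
\[
F(x)=\Big(x_1(1.21-0.1x_2),\;\; x_2(0.5+3x_1-0.4x_3),\;\; x_3(0.82+0.04x_2^2)\Big).
\]
This is a Lotka--Volterra chain, except for the accelerating response of the top predator. We have
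\[
F(1,\,1,\,1.175)=(1.11,\,3.03,\,1.0105),\qquad F(1.105,\,3,\,1)=(1.00555,\,10.245,\,1.18).
\]
Alternating between these two states therefore yields at least $0.005$ of each species every year. An equilibrium with nonnegative catches would need $x_2\leq2.1$ for the basal species and $x_2^2\geq4.5$ for the top predator. This is impossible, since $2.1^2=4.41$.

\subsection{A ceiling for the hake--anchovy couple}

In millions of tonnes, the model fitted by \citet{EVY} for anchovy $y$ and hake $z$ is
\[
F_1=y(\rho-ay),\qquad F_2=z(0.945+0.04845\,y),\qquad \rho=2.25-1.22z,\quad a=2.25/67.113,
\]
with minimal levels $7$ and $0.2$. Their EVY are $5.399$ and $0.0568$.

Infinite paths with $C\geq0$ are bounded, because $F_1>0$ along them. We apply Proposition~\ref{pr:equil} to the model in which $F_1$ is replaced by the larger function $\max_{0\leq y'\leq y}F_1(y',z)$. At a $C$-equilibrium where the two functions differ, we would have $y>\rho/2a>0$, hence $C_1<\rho(\rho-2)/4a<0.09$. Thus, viable yields with $C_1\geq0.09$ are equilibrium yields of the original model. For $C_1=5.399$, this gives
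\[
C_2\leq\max_{y\geq7}\;\frac{(0.04845\,y-0.055)(1.25-ay-5.399/y)}{1.22}\approx0.233,
\]
with equality at an equilibrium close to $(19,\,0.27)$. Within this model, and at the same anchovy yield, the hake EVY can be multiplied by about $4.1$ from a favourable initial state, and by no more from any state.

\section{Conclusion}
\label{sec:conc}

Under the growth condition, one year and one equilibrium are enough to compute viable yields. Without it, we have found the worst-case order of the period on every connected food web, and that of the horizon on every connected web with an intermediate species. On the latter webs, sparsity, monotonicity and weakness of the interactions bring no improvement in the exponents.

These results have limits. The models of Theorem~\ref{th:main} vary with $T$, and we bound their first derivatives but not their curvature. Better rates may hold under stronger regularity, or within a fixed parametric family such as the Lotka--Volterra models. We have not optimized the constant $\kappa$. Finally, we have considered neither uncertainty nor a gear shared between species.

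\appendix

\section{Upper bounds}
\label{app:upper}

\subsection{Proof of Proposition~\ref{pr:upper}}
\label{ss:count}

Define the cell $\lambda(x)\in\{0,\dots,m-1\}^N$ of $x\in\XX$ by $\lambda_i(x)=\min\{m-1,\lfloor m(x_i-1)\rfloor\}$. Then $\lambda(y)\leq\lambda(x)$ implies $y\leq x+\frac1m\un$.

(i) Take an infinite $C$-path from $x_0$. Among the cells that it visits at times $t\geq1$, keep those that are minimal for the componentwise order. No two of them agree in their first $N-1$ coordinates, so there are at most $m^{N-1}$ of them. In each, choose one state of the path, and call it a target. For every $t\geq0$, some target $y$ satisfies $\lambda(y)\leq\lambda(x(t+1))$, hence
\[
y\leq x(t+1)+\tfrac1m\un\leq F\big(x(t)\big)-C+\tfrac1m\un .
\]
We may therefore assign such a successor to $x_0$ and to each target. Iterating this assignment gives the required path.

(ii) Two states $x(s)$ and $x(t)$, with $s<t\leq m^N$, lie in the same cell. Then $x(s)\leq F(x(t-1))-C+\frac1m\un$, and we can repeat $x(s),\dots,x(t-1)$ forever. \qed

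\subsection{Proof of Proposition~\ref{pr:equil}}

By compactness and continuity, it suffices to find a $(C-\frac1m\un)$-equilibrium for every $m$.

\medskip\noindent\emph{Case (a).}
Call a species basal if it has no prey. Every link goes from a basal species to a non-basal one. Take a $C$-path of length $T=2Nm$. For a time interval $I$, let $y_i(I)$ be the maximum of $x_i$ over $I$ if $i$ is basal, and its minimum otherwise. For $I\subset[0,T-1]$, we claim that
\begin{equation}
y(I+1)\leq F\big(y(I)\big)-C .
\label{eq:shift}
\end{equation}
If $i$ is basal, choose $t\in I$ with $x_i(t+1)=y_i(I+1)$. Otherwise, choose $t\in I$ with $x_i(t)=y_i(I)$. In both cases, $y_i(I+1)\leq x_i(t+1)$ and $F_i(x(t))\leq F_i(y(I))$, which proves~\eqref{eq:shift}.

Each coordinate of $y^k=y([k,T-k])$ is monotone in $k=0,\dots,Nm$ and stays in $[1,2]$. Hence $\|y^k-y^{k+1}\|_1\leq1/m$ for some $k<Nm$. Take $I=[k,T-k-1]$. Each coordinate of $y(I)$ and of $y(I+1)$ lies between those of $y^k$ and $y^{k+1}$. Thus $y(I)\leq y(I+1)+\frac1m\un$, and~\eqref{eq:shift} shows that $y(I)$ is a $(C-\frac1m\un)$-equilibrium.

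\medskip\noindent\emph{Case (b).}
Put $G=F-C+\frac1m\un$ and $A_i=\{x\in\XX\mid G_i(x)\geq x_i\}$. We must show that $A_1\cap A_2\neq\emptyset$. Proposition~\ref{pr:upper} provides a periodic sequence with $x(t+1)\leq G(x(t))$. If $x(t+1)\geq x(t)$ for some $t$, then $x(t)\in A_1\cap A_2$. We therefore suppose that some coordinate falls strictly at each step. By periodicity, neither coordinate is then constant.

Consider the finite grid formed by the horizontal and vertical lines through the points $x(t)$. Join $x(t)$ to $x(t+1)$ in this grid by changing one coordinate and then the other, beginning with the one that rises, if there is one. This gives a closed walk with both horizontal and vertical edges. Every edge traversed rightwards lies in $A_1$. Indeed, for $x_1(t)\leq s\leq x_1(t+1)$,
\[
G_1\big(s,x_2(t)\big)\geq G_1\big(x(t)\big)\geq x_1(t+1)\geq s .
\]
Likewise, every edge traversed upwards lies in $A_2$. It remains to find a rightward edge and an upward edge with a common endpoint.

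If every edge of the walk is traversed in both directions, any consecutive horizontal and vertical edges will do. Otherwise, take an edge traversed in one direction only, and follow it by a shortest directed return path made of edges of the walk. This is a simple closed polygon. Its direction changes by right angles and turns in total by $\pm2\pi$. At some corner, it therefore passes from rightward to upward, or conversely. \qed

\section{Construction of the food web models}
\label{app:lower}

This appendix proves Theorem~\ref{th:main}. We put $d=N-1\geq2$ and $\alpha=L/(2N)\leq1/6$. We fix a spanning tree of the web that contains two links $i\to j\to k$, and we number the species so that $N$ is a leaf. From now on, ``link'' means a link of this tree. The canonical basis of $\RR^N$ is $\delta_1,\dots,\delta_N$.

The construction depends on an even integer $n\geq2$. A map between Euclidean spaces, possibly depending on $n$, is \emph{tame} if
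\begin{itemize}
\item its Lipschitz constant and its value at the origin are bounded independently of $n$;
\item for each integer $m\geq1$, there is an integer $m'$, independent of $n$, such that points with coordinates in $\frac1m\ZZ$ are sent to points with coordinates in $\frac1{m'}\ZZ$.
\end{itemize}
Fixed rational affine maps are tame, and so are sums and compositions of tame maps. A function of two variables is \emph{gentle} if it is increasing and $\alpha$-Lipschitz in each variable.

\subsection{A counter made of predation fluxes}

A \emph{transfer} is a map of $\RR^N$ of the form
\[
\xi\mapsto\xi+\psi(\xi_i,\xi_j)(\delta_j-\delta_i),
\]
where $i\to j$ is a link and $\psi$ is gentle and tame. A map is \emph{feasible} if it is a composition of transfers whose number and links do not depend on $n$. Feasible maps preserve $\sum_i\xi_i$. We write $u=(\xi_1,\dots,\xi_d)$, and we regard any map of $u$ as a map of $\xi$ by letting $\xi_N$ adjust so as to preserve the sum. All rational parameters below are independent of $n$.

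\begin{lemma}
\label{le:shear}
Let $w\in\QQ^d$, let $\theta$ be a rational linear form on $\RR^d$ with $\theta(w)=0$, and let $f:\RR\to\RR$ be tame. Then the shear $u\mapsto u+f(\theta(u))\,w$ is feasible.
\end{lemma}

\begin{proof}
\emph{Step 1: every link can be reversed.} For $i\neq j$, put
\[
\sigma_{ij}[f](\xi)=\xi+f(\xi_i+\xi_j)(\delta_j-\delta_i),\qquad\sigma_{ij}=\sigma_{ij}[\id].
\]
We have $\sigma_{ij}[f]\,\sigma_{ij}[g]=\sigma_{ij}[f+g]$ and $\sigma_{ij}^{-1}=\sigma_{ji}$. If $i\to j$ is a link, then $\sigma_{ij}=\sigma_{ij}[\id/m]^m$, with $m\geq1/\alpha$, is feasible.

For distinct $i,j,k$, the map $A=\sigma_{jk}\sigma_{ij}$ acts by
\[
(\xi_i,\xi_j,\xi_k)\mapsto(-\xi_j,\,-\xi_k,\,\xi_i+2\xi_j+2\xi_k).
\]
It fixes $(1,-1,1)$, and it is minus a cyclic shift on the plane $\xi_i+\xi_j+\xi_k=0$. Hence $A^6=\id$.\footnote{The maps $\sigma_{ij}$ and $\sigma_{jk}$ are the matrices of the braid group representation of \citet{Burau} at the parameter $-1$, where this relation is classical.} Consequently, if $\sigma_{ij}$ and $\sigma_{jk}$ are feasible, so are their inverses $A^5\sigma_{jk}$ and $\sigma_{ij}A^5$.

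Call a link between $i$ and $j$ reversible if both $\sigma_{ij}$ and $\sigma_{ji}$ are feasible. The two links chosen at the intermediate species are reversible. Now let $i\to j$ be a link adjacent to a reversible one. If the latter joins $j$ and $k$, we apply the above to $\sigma_{ij},\sigma_{jk}$. If it joins $k$ and $i$, we apply it to $\sigma_{ki},\sigma_{ij}$. In both cases $i\to j$ is reversible. By connectedness, all links are reversible.

Let $f$ be tame, with Lipschitz constant at most an integer $\nu$. The function $f+\nu\,\id$ is increasing and $2\nu$-Lipschitz. For any link $i\to j$ and any integer $m\geq2\nu/\alpha$, we deduce that
\[
\sigma_{ij}[f]=\sigma_{ji}^{\,\nu}\;\sigma_{ij}\big[(f+\nu\,\id)/m\big]^m
\]
is feasible.

\emph{Step 2: rescaling along a link.} For rational $\lambda>0$, let $M_{ij}^\lambda$ multiply $\xi_i$ by $\lambda$ and adjust $\xi_j$ so as to preserve $s=\xi_i+\xi_j$. Let $i\to j$ be a link. For rational $a\in[0,\alpha]$, the transfers with $\psi=a\xi_i$ and $\psi=a\xi_j$ act, at fixed $s$, by
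\[
\xi_i\mapsto(1-a)\xi_i\qquad\text{and}\qquad\xi_i\mapsto(1+a)\xi_i-as .
\]
Step 1 provides $\xi_i\mapsto\xi_i+bs$ for every $b\in\QQ$. By telescoping, each positive rational is a product of rationals in $[1-\alpha,1+\alpha]$. Hence all the maps $\xi_i\mapsto\lambda\xi_i+bs$ are feasible. They include $M_{ij}^\lambda$ and $M_{ji}^\lambda$.

\emph{Step 3: linear maps.} For distinct $i,j,k$, put $E_{ijk}^b(\xi)=\xi+b\,\xi_i(\delta_j-\delta_k)$. In the coordinates $(\xi_i,\xi_j)$, at fixed $\xi_i+\xi_j+\xi_k$,
\[
M_{ij}^\lambda=\begin{pmatrix}\lambda&0\\1-\lambda&1\end{pmatrix},\qquad
M_{jk}^\mu=\begin{pmatrix}1&0\\0&\mu\end{pmatrix},\qquad
E_{ijk}^b=\begin{pmatrix}1&0\\b&1\end{pmatrix}.
\]
Therefore
\[
M_{jk}^\mu M_{ij}^\lambda M_{jk}^{1/\mu}M_{ij}^{1/\lambda}=E_{ijk}^{(\mu-1)(1/\lambda-1)},
\qquad M_{ik}^\lambda=E_{ijk}^{1-1/\lambda}M_{ij}^\lambda .
\]
The product $(\mu-1)(1/\lambda-1)$ takes every rational value. Thus, if all the $M_{ij}^\lambda$ and $M_{jk}^\mu$ are feasible, so are all the $E_{ijk}^b$ and $M_{ik}^\lambda$. By induction on the distance in the tree, all the maps $M$ are feasible, and then so are all the maps $E$. The $E_{ijN}^b$ act on $u$ as the elementary matrices, which generate $\mathrm{SL}_d(\QQ)$. Every element of this group is therefore feasible.

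\emph{Step 4: shears.} We may suppose that $w$ and $\theta$ are nonzero. Since $N\geq3$ and species $N$ is a leaf, some link $i\to j$ avoids it. Step 1 then gives all the shears with $w_0=\delta_j-\delta_i$ and $\theta_0(u)=u_i+u_j$. The group $\mathrm{SL}_d(\QQ)$ is transitive on the pairs made of a rational hyperplane and a rational line in it. So some element of this group carries $(w_0,\theta_0)$ to $(w,\theta)$, up to nonzero rational factors. We conjugate by this element and absorb the factors in $f$.
\end{proof}

Let $\pi$ be the following cyclic permutation of $\{0,\dots,n\}$, which moves each point by at most $2$:
\[
0\to2\to4\to\dots\to n\to n-1\to n-3\to\dots\to1\to0 .
\]
The \emph{counter} $\Omega$ acts on $\{0,\dots,n\}^d$ as follows. For $k=1,\dots,d$ in turn, it replaces $u_k$ by $\pi(u_k)$ if the current values of $u_1,\dots,u_{k-1}$ are all zero. When $\pi^a(0)$ is read as the digit $a$, this is the addition of one in base $n+1$. Thus $\Omega$ is a single cycle of length $(n+1)^d$.

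\begin{lemma}
\label{le:counter}
Some feasible map acts as $\Omega$ whenever $u\in\{0,\dots,n\}^d$, whatever the value of $\xi_N$.
\end{lemma}

\begin{proof}
We store a displacement in the fractional part of another digit, use it, and erase it, as in reversible computation \citep{Bennett}. Extend $\pi$ to $\frac12\ZZ$ by the identity. Let $f_1$ and $f_3$ be the piecewise affine interpolations, on $\frac12\ZZ$, of $(\pi(s)-s)/8$ and $(\pi^{-1}(s)-s)/8$. Let $f_2$ be continuous and $1$-periodic, equal to $8s$ on $[-\frac14,\frac14]$ and affine on $[\frac14,\frac34]$. These three functions are tame.

Fix $k$, choose $l\neq k$ in $\{1,\dots,d\}$, and apply successively the shears
\[
u_l\leftarrow u_l+f_1(u_k),\qquad u_k\leftarrow u_k+f_2(u_l),\qquad u_l\leftarrow u_l+f_3(u_k).
\]
Suppose that, initially, $u_l\in\ZZ$ and $u_k\in\frac12\ZZ$. Since $|f_1|\leq\frac14$, the second shear replaces $u_k$ by $\pi(u_k)$, and the third restores $u_l$.

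For $k>1$, precede these operations by the shear
\[
u_k\leftarrow u_k+\tfrac12\min\{1,\,u_1+\dots+u_{k-1}\},
\]
and follow them by its inverse. If a lower digit is nonzero, $u_k$ is moved to a non-integer point of $\frac12\ZZ$, which $\pi$ fixes, and is then moved back. Otherwise it is replaced by $\pi(u_k)$. This is the $k$-th stage of $\Omega$, and Lemma~\ref{le:shear} concludes.
\end{proof}

\subsection{A predator--prey clock}

The transfers must be carried out one after the other by a time-independent model. To this end, we build an oscillation whose phase can be read from any single biomass.

\begin{lemma}
\label{le:clock}
For every large enough integer $q$, there are states $P(s)\in[\frac54,\frac74]^N$, indexed by $s\in\ZZ/q\ZZ$, and numbers $a_e,b_e\in(0,\alpha)$ for each link $e=(i\to j)$, with the following properties. We have $\sum_iP_i(s)=3N/2$. For each $i$, the $q$ values $P_i(s)$ are distinct. Finally,
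\[
P(s+1)=P(s)+\sum_{e=(i\to j)}J_e(s)(\delta_j-\delta_i),\qquad
J_e(s)=a_e\big(P_i(s)-\tfrac32\big)+b_e\big(P_j(s)-\tfrac32\big).
\]
\end{lemma}

\begin{proof}
Consider complex numbers $Z_i$ with sum zero. For $e=(i\to j)$, let $U_e$ be their sum over the component of $j$ in the tree deprived of $e$. Then $Z=\sum_eU_e(\delta_j-\delta_i)$. We first choose $Z$ so that, for each link $e=(i\to j)$,
\begin{equation}
\text{$(Z_i,Z_j)$ is a real basis of $\mathbb{C}$ in which $\sqrt{-1}\,U_e$ has positive coordinates.}
\label{eq:cone}
\end{equation}
This is an open condition on the arguments of the three numbers.

Let $\zeta$ be the cube root of unity with argument $120^\circ$. On the subtree $i\to j\to k$, take $(Z_i,Z_j,Z_k)=(\zeta,1,\zeta^{-1})$. The two values of $\sqrt{-1}\,U_e$ have arguments $30^\circ$ and $-30^\circ$, so that~\eqref{eq:cone} holds. We now add the other species one leaf at a time. When a leaf $l$ is attached to a species $j$, we put $Z_l=\rho\zeta Z_j$ if $l$ is the prey, and $Z_l=\rho\zeta^{-1}Z_j$ if $l$ is the predator. We then replace $Z_j$ by $Z_j-Z_l$. The previous sums $U_e$ are unchanged. As $\rho\downarrow0$, the angles on the new link tend to those just computed. Hence~\eqref{eq:cone} holds on all links for small $\rho>0$.

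Let $\omega=\exp(2\pi\sqrt{-1}/q)$. As $q\to\infty$, the number $\omega-1$ tends to $0$ and its argument tends to $90^\circ$. By~\eqref{eq:cone}, for large $q$ we have
\[
(\omega-1)U_e=a_eZ_i+b_eZ_j\qquad\text{with } a_e,b_e\in(0,\alpha).
\]
Multiply $Z$ by a nonzero complex number so that $|Z_i|\leq\frac14$ and $Z_i^{q}\notin\RR$ for all $i$. Then $P_i(s)=\frac32+\operatorname{Re}(Z_i\omega^s)$ has the required properties.
\end{proof}

\subsection{Expression of the two models}

\paragraph{Constants.}
Fix $q$ as in Lemma~\ref{le:clock}, and larger than the number of transfers in Lemma~\ref{le:counter}. Adding identity maps, we write the map of Lemma~\ref{le:counter} as $\Theta_{q-1}\cdots\Theta_0$, where $\Theta_0=\id$ and
\[
\Theta_s(\xi)=\xi+\sum_{e=(i\to j)}\psi_{e,s}(\xi_i,\xi_j)(\delta_j-\delta_i).
\]
For each $s$, at most one $\psi_{e,s}$ is nonzero. By tameness, there are integers $Q\geq1$ and $K\geq N$, independent of $n$, such that $|\psi_{e,s}(0,0)|\leq K$ and
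\begin{equation}
\text{each $\Theta_s\cdots\Theta_0$ maps $\ZZ^N$ into $\tfrac1Q\ZZ^N$, and $[-Nn,Nn]^N$ into $[-Kn,Kn]^N$.}
\label{eq:QK}
\end{equation}
On $[-Kn,Kn]^2$, we have $|\psi_{e,s}|\leq K+2\alpha Kn\leq Kn$.

For $y\in\RR^2$, put $p(y)=\alpha(y_1^++y_2^+)$. For a link $e=(i\to j)$ and $x\in\RR^N$, write $x_e=(x_i,x_j)$. Since $0<a_e,b_e<\alpha$, the numbers
\begin{equation}
p\big(P_e(s')-P_e(s)\big)-\big(J_e(s')-J_e(s)\big)\qquad\text{and}\qquad|P_i(s')-P_i(s)|,\qquad s\neq s',
\label{eq:gaps}
\end{equation}
are all positive. Fix $r\in(0,\frac14]$, independent of $n$, such that they all exceed $4r$. Finally, set
\[
h=\frac r{Kn},\qquad\beta=\frac{\alpha h}{20Q},\qquad c=\frac{\alpha\beta}N .
\]
Thus $c=\kappa_0/n$, where $\kappa_0>0$ depends only on the web and on $L$. Distances to sets are taken in the $\ell^1$ norm.

\paragraph{Predation fluxes.}
For each link $e$, let $Y_e$ be the union of the $q$ disjoint squares $P_e(s)+[-r,r]^2$. On the square of index $s$, put
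\[
g_e(z)=J_e(s)+h\,\psi_{e,s}\big((z-P_e(s))/h\big),
\]
so that $|g_e-J_e(s)|\leq r$ there. Following \citet{McShane}, we form the largest and the smallest gentle extensions of $g_e$:
\[
\phi_e(y)=\min_{z\in Y_e}\big[g_e(z)+p(y-z)\big],\qquad
\gamma_e(y)=\max_{z'\in Y_e}\big[g_e(z')-p(z'-y)\big].
\]
The prey will lose $\phi_e$, and the predator will gain $\gamma_e$.

\begin{lemma}
\label{le:flux}
The functions $\phi_e$ and $\gamma_e$ are gentle, they coincide with $g_e$ on $Y_e$, and
\[
\phi_e(y)-\gamma_e(y)\geq\alpha\min\{r,\dist(y,Y_e)\}.
\]
\end{lemma}

\begin{proof}
Minima and maxima of gentle functions are gentle. For $z,z'\in Y_e$, put
\[
\Delta(z,z')=p(z'-z)-\big(g_e(z')-g_e(z)\big).
\]
If $z$ and $z'$ lie in the same square, then $\Delta\geq0$ because $\psi_{e,s}$ is gentle. Otherwise, $\Delta\geq4r-4\alpha r-2r\geq r$ by~\eqref{eq:gaps}. Since $\Delta\geq0$ in all cases, $\phi_e=\gamma_e=g_e$ on $Y_e$.

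Let $[z,z']$ denote the rectangle with opposite corners $z$ and $z'$. Coordinate by coordinate, one checks that
\[
p(y-z)+p(z'-y)-p(z'-z)=\alpha\dist(y,[z,z']).
\]
Hence $\phi_e(y)-\gamma_e(y)$ is the minimum, over $z,z'\in Y_e$, of $\Delta(z,z')+\alpha\dist(y,[z,z'])$. For different squares, the first term is at least $r$. For the same square, $[z,z']\subset Y_e$ and the second term is at least $\alpha\dist(y,Y_e)$.
\end{proof}

\paragraph{Dynamics.}
For $s\neq0$ and every $i$, let $D_{i,s}=\frac1Q\ZZ\cap[-Kn,Kn]$. Let $D_{N,0}=\ZZ\cap[-Kn,Kn]$, and $D_{i,0}=\{0,\dots,n\}$ for $i<d$. The two models differ only in the remaining set:
\[
D_{d,0}=\{0,\dots,n\}\ \text{ in the first model},\qquad D_{d,0}=\{0,\dots,n-1\}\ \text{ in the second.}
\]
Put
\[
\Lambda_i=\bigcup_s\big(P_i(s)+hD_{i,s}\big),\qquad
\Lambda=\bigcup_s\Big(P(s)+h\prod_iD_{i,s}\Big)\subset\XX .
\]
Each point of $\Lambda$ has a unique \emph{phase} $s$. The model is
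\begin{equation}
F_i(x)=x_i+c+\sum_{e\text{ into }i}\gamma_e(x_e)-\sum_{e\text{ out of }i}\phi_e(x_e)-\alpha\dist(x_i,\Lambda_i).
\label{eq:F}
\end{equation}
The Lipschitz constants of $F_i(x)-x_i$ in the separate variables add up to at most $(2N-1)\alpha\leq L$. The one in $x_i$ is at most $N\alpha\leq\frac12$, so that $F_i$ increases with $x_i$. Hence $F$ fits the web, $F-\id$ is $L$-Lipschitz, and $F$ is $2$-Lipschitz for the maximum norm. By Lemmas~\ref{le:clock} and~\ref{le:flux},
\begin{equation}
F\big(P(s)+h\xi\big)=P(s+1)+h\,\Theta_s(\xi)+c\,\un\qquad\text{for }\xi\in\textstyle\prod_iD_{i,s}.
\label{eq:exact}
\end{equation}

\subsection{Every rotation follows the counter}

A manager may start anywhere in $\XX$, and may leave the surplus $c$ in the sea in order to drift away from $\Lambda$. We show that this gives no shortcut.

\begin{lemma}
\label{le:rigid}
In the first model, the period of any $0$-rotation is a multiple of $q(n+1)^d$. In the second model, there is no $0$-rotation.
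\end{lemma}

\begin{proof}
\emph{Step 1: biomass is wasted away from $\Lambda$.} Let $S(x)=\sum_ix_i$. By~\eqref{eq:F}, we have $S(F(x))=S(x)+\alpha\beta-W(x)$, where
\[
W(x)=\sum_e\big(\phi_e(x_e)-\gamma_e(x_e)\big)+\alpha\sum_i\dist(x_i,\Lambda_i)
\]
is a sum of nonnegative terms. We claim that
\begin{equation}
W(x)\geq\alpha\min\{r,\dist(x,\Lambda)\}.
\label{eq:waste}
\end{equation}
Suppose that $W(x)<\alpha r$. By Lemma~\ref{le:flux}, for each link $e$, both coordinates of $x_e$ are within $2r$ of those of some $P_e(s_e)$. By~\eqref{eq:gaps}, adjacent links have the same index $s_e$, so that all links share one index $s$. A point of $\Lambda_i$ nearest to $x_i$ is within $3r$ of $P_i(s)$, and thus belongs to $P_i(s)+hD_{i,s}$. Hence $\dist(x,\Lambda)\leq\sum_i\dist(x_i,\Lambda_i)$, which proves~\eqref{eq:waste}.

The set $S(\Lambda)$ is contained in $\Sigma=\frac{3N}2+\frac hQ\ZZ$, and $h\leq r$. Therefore $W(x)\geq\alpha\dist(S(x),\Sigma)$ for all $x\in\XX$.

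\emph{Step 2: the total biomass is almost constant.} Take a $0$-rotation, with catches $H(t)=F(x(t))-x(t+1)\geq0$, and write $S_t=S(x(t))$. Then
\begin{equation}
S_{t+1}=S_t+\alpha\beta-W\big(x(t)\big)-\|H(t)\|_1\;\leq\;S_t+\alpha\beta-\alpha\dist(S_t,\Sigma).
\label{eq:balance}
\end{equation}
At a time $t_0$ when $S_t$ is minimal, this gives $|S_{t_0}-S^\star|\leq\beta$ for some $S^\star\in\Sigma$. The right-hand side of~\eqref{eq:balance} is an increasing function of $S_t$. It fixes $S^\star+\beta$, because $\beta\leq h/(2Q)$. By induction and periodicity, $|S_t-S^\star|\leq\beta$ for all $t$. The equality in~\eqref{eq:balance} now yields
\[
W\big(x(t)\big)+\|H(t)\|_1\leq3\beta<\alpha r .
\]

\emph{Step 3: rounding.} By~\eqref{eq:waste}, there are points $\bar x(t)\in\Lambda$ with $\|x(t)-\bar x(t)\|_1\leq3\beta/\alpha$. We choose $\bar x(t)$ as a function of $x(t)$, so that any period of $x$ is a period of $\bar x$. Since $F$ is $2$-Lipschitz,
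\begin{equation}
\big\|\bar x(t+1)-F\big(\bar x(t)\big)+c\,\un\big\|_\infty
\leq\frac{3\beta}\alpha+3\beta+\frac{6\beta}\alpha+c\leq\frac{13\beta}\alpha<\frac hQ .
\label{eq:round}
\end{equation}
Write $\bar x(t)=P(s_t)+h\xi(t)$, where $s_t$ is the phase. We have $\|h\Theta_{s_t}(\xi(t))\|_\infty\leq2r$. By~\eqref{eq:exact} and~\eqref{eq:round}, each coordinate of $\bar x(t+1)$ is within $3r$ of that of $P(s_t+1)$. Hence $s_{t+1}=s_t+1$, and
\[
\big\|\xi(t+1)-\Theta_{s_t}\big(\xi(t)\big)\big\|_\infty<1/Q .
\]
Start at a time of phase $0$, when $\xi(t)\in\ZZ^N$. By~\eqref{eq:QK} and induction, both vectors in this inequality belong to $\frac1Q\ZZ^N$ at each later step, so that they are equal.

At successive times of phase $0$, the digits $u$ therefore follow $\Omega$, and run through the whole of $\{0,\dots,n\}^d$. This gives the assertion on the period in the first model. In the second, it contradicts $n\notin D_{d,0}$.
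\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{An infinite path in the first model.} Start at $P(0)$, that is, with $\xi=0$, and take the catches $c\,\un$ every year. At each time of phase $0$, we have $u\in\{0,\dots,n\}^d$ and $\sum_i\xi_i=0$, hence $\xi\in\ZZ^N\cap[-Nn,Nn]^N$. By~\eqref{eq:QK} and~\eqref{eq:exact}, the path stays in $\Lambda$ forever. Thus $c\,\un$ is viable.

\medskip\noindent\emph{A long path in the second model.} We follow the same policy, except at the times of phase $0$ when $u_d=n$. At such a state $x=P(0)+h\xi$, we still have $x_e\in Y_e$ for all $e$, and the only nonzero distance in~\eqref{eq:F} is $\dist(x_d,\Lambda_d)=h$. Since $\Theta_0=\id$,
\[
F(x)-c\,\un=P(1)+h(\xi-\alpha\delta_d)\geq P(1)+h(\xi-\delta_d).
\]
We move to this last state, by catching more of species $d$. This \emph{correction} replaces $u_d=n$ by $n-1=\pi(n)$, and lowers $\sum_i\xi_i$ by one.

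The lower digits vanish when a correction takes place. The last digit must then change $n$ times before it equals $n$ again. Two successive corrections are therefore $q\,n(n+1)^{d-1}\geq n^d$ years apart. After at most $n$ corrections, we still have $|\xi_N|\leq n+dn=Nn$ at the start of each run of the counter, so that~\eqref{eq:QK} applies. We can thus continue until correction number $n+1$ is due. This gives a $c\,\un$-path of length at least $n\cdot n^d=n^N$.

\medskip\noindent\emph{Polynomial models.} In both cases, let $\tilde F$ be a tensor-product Bernstein polynomial of $F-\frac c2\un$ on $\XX$, of degree so large that
\[
F-\tfrac{3c}4\un\leq\tilde F\leq F-\tfrac c4\un .
\]
Bernstein polynomials reproduce affine functions, and each of their partial derivatives is an average of difference quotients in the same variable. Hence $\tilde F$ fits the web, and $\tilde F-\id$ is $L$-Lipschitz.

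The two paths above are $\frac c4\un$-paths for $\tilde F$. Conversely, any $0$-path for $\tilde F$ is a $\frac c4\un$-path for $F$. In the first model, every $0$-rotation for $\tilde F$ therefore has period at least $q(n+1)^d$, by Lemma~\ref{le:rigid}. In the second, an infinite $0$-path for $\tilde F$ would give a $0$-rotation for $F$, by Proposition~\ref{pr:upper}(i) with $1/m\leq c/4$. Lemma~\ref{le:rigid} excludes this, so the viability kernel of $\tilde F$ for $C=0$ is empty.

\medskip\noindent\emph{Choice of $n$.} For (i), let $n$ be the least even integer with $n\geq T^{1/(N-1)}$. For (ii), let it be the least even integer with $n\geq T^{1/N}$. In each case, $n$ is at most three times this root of $T$. Since $c/4=\kappa_0/(4n)$, the theorem holds with $\kappa=\kappa_0/12$. \qed

\begin{thebibliography}{14}

\bibitem[Aubin(1991)]{Aubin}
J.-P. Aubin. \emph{Viability Theory}. Birkh\"auser, Boston, 1991.

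\bibitem[Bennett(1973)]{Bennett}
C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17:525--532, 1973.

\bibitem[Bressaud and Quas(2007)]{BressaudQuas}
X.~Bressaud and A.~Quas. Rate of approximation of minimizing measures. \emph{Nonlinearity}, 20:845--853, 2007.

\bibitem[Burau(1935)]{Burau}
W.~Burau. \"Uber Zopfgruppen und gleichsinnig verdrillte Verkettungen. \emph{Abh. Math. Sem. Univ. Hamburg}, 11:179--186, 1935.

\bibitem[De~Lara et~al.(2009)]{Monotone}
M.~De~Lara, P.~Gajardo, and H.~Ram\'{\i}rez. Viable harvest of monotone bioeconomic models. arXiv:0906.4842, 2009.

\bibitem[De~Lara et~al.(2011)]{EVY}
M.~De~Lara, E.~Oca\~na, R.~Oliveros-Ramos, and J.~Tam. Ecosystem viable yields. arXiv:1104.4266, 2011.

\bibitem[Gajardo et~al.(2021)]{Gajardo}
P.~Gajardo, C.~Hermosilla, and A.~Picarelli. On the set of robust sustainable thresholds for uncertain control systems. arXiv:2101.04392, 2021.

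\bibitem[Gragnani et~al.(1998)]{Gragnani}
A.~Gragnani, O.~De~Feo, and S.~Rinaldi. Food chains in the chemostat: relationships between mean yield and complex dynamics. \emph{Bulletin of Mathematical Biology}, 60:703--719, 1998.

\bibitem[McShane(1934)]{McShane}
E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Oca\~na et~al.(2009)]{Ocana}
E.~Oca\~na, M.~De~Lara, R.~Oliveros-Ramos, and J.~Tam. Viability kernel for ecosystem management models. arXiv:0906.3506, 2009.

\bibitem[Regnier and De~Lara(2014)]{Regnier}
E.~Regnier and M.~De~Lara. Robust viable analysis of an ecosystem model. Working paper, HAL halshs-00786409v2, 2014.

\bibitem[Saint-Pierre(1994)]{SaintPierre}
P.~Saint-Pierre. Approximation of the viability kernel. \emph{Applied Mathematics and Optimization}, 29:187--209, 1994.

\bibitem[Smale(1976)]{Smale}
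S.~Smale. On the differential equations of species in competition. \emph{Journal of Mathematical Biology}, 3:5--7, 1976.

\bibitem[Yuan and Hunt(1999)]{YuanHunt}
G.~Yuan and B.~R. Hunt. Optimal orbits of hyperbolic systems. \emph{Nonlinearity}, 12:1207--1224, 1999.

\end{thebibliography}
\end{document}
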